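\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\def\E{\mathrm{e}}
\def\NN{\mathbb{N}}
\def\RN{\mathbb{R}}
\def\RNc{\mathbb{R}_{\mathrm{c}}}
\def\C{\mathcal{C}}
\def\A{\mathcal{A}}
\def\R{\mathcal{R}}
\def\M{\mathcal{MIN}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\begin{document}

\title[Coordinate-wise Optimization on Turing Machines]{Short Proofs for the Limits of Coordinate-wise Optimization on Turing Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 90C25; Secondary 03D78}
\keywords{Computability, convex optimization, Gauss--Seidel method, Turing machine}

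\begin{abstract}
This paper gives short, self-contained proofs of two theorems of Boche, Pohl, and Poor on the Gauss--Seidel method for computable functions that are convex in each variable.
The first theorem says that a single minimization step can be non-computable.
It is obtained here by reading off five slopes of one formula.
The second says that every minimizer reachable along a given coordinate can be non-computable.
It is obtained by comparing two function values, which replaces the original analysis of the optimality equation.
The only non-computability result assumed is the undecidability of the halting problem.
\end{abstract}

\maketitle

% ======================================================================
\section{Introduction}
\label{sec:Intro}

Large optimization problems in signal processing and data science are often treated one block of variables at a time.
Methods of this Gauss--Seidel type have a well-developed convergence theory \cite{GS00,Wright15}.
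On a digital computer, however, convergence is not enough: each step must be executable to any requested accuracy, and one must be able to tell when to stop.
Such requirements can fail even though the objective function is computable \cite{PR89,LBK24}.

Boche, Pohl, and Poor \cite{BPP25} identified two obstructions that occur already in two variables (see also the conference version \cite{BPP25b}).
Their Theorem~4.1 provides a function, convex and piecewise linear in each variable, for which no rule that selects a minimizer in the first variable is computable.
Their Theorem~5.1 provides a continuously differentiable function for which these selections approach only non-computable minimizers.

This paper proves both theorems with the functions
\begin{equation*}
	f_1(x,y)=xy+(1+2|y|)\max\{1,|x|\}
	\qquad\text{and}\qquad
	f_2(x,y)=g(x)+y^2\E^{-x},
\end{equation*}
where $g\ge0$ is convex and vanishes exactly on an interval $[-\xi,\xi]$ with non-computable $\xi$.
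For the first theorem, \cite{BPP25} uses a definition with six cases and a lemma whose proof is sketched by reference to \cite{BSP23}.
Here the analytic properties follow from the slopes of $f_1$, and the computability argument is given in full in a few lines.

The larger saving is in the second theorem.
The proof in \cite{BPP25} glues two functions along an axis and studies the equation $\partial f_2/\partial x=0$.
It computes $g'$ on infinitely many intervals to get a Lipschitz bound, combines this bound with a Taylor estimate to show that the solution is monotone in $y$, and identifies the limit by continuity of the optimal value.
All these steps can be dropped.
If $u$ minimizes $f_2(\cdot,y)$, then $f_2(u,y)\le f_2(\xi,y)$, and this inequality alone gives the result.

Several ingredients are taken from earlier work.
From \cite{BPP25} come the idea of making the $\arg\min$ a step function, the series that defines $g$, and the term $y^2\E^{-x}$, which appears there on one half-plane.
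The number $\xi$ is Specker's \cite{Specker49}.
Lemma~\ref{lem:Jump} is a special case of Mazur's continuity theorem \cite{Mazur63}, with the usual halting-time proof.
The comparison of function values is the standard argument by which a vanishing Tikhonov or viscosity term selects a minimizer \cite{Attouch96}.
What this paper contributes is the resulting shorter route to the two theorems.

Sections~\ref{sec:Notation} and~\ref{sec:Problem} fix the terminology.
The two theorems are proved in Sections~\ref{sec:Assignment} and~\ref{sec:Reach}, and $g$ is constructed in the appendix.
Section~\ref{sec:Ext} contains extensions, on which the main proofs do not depend, and Section~\ref{sec:Summary} concludes.

% ======================================================================
\section{Notation and preliminaries}
\label{sec:Notation}

Let $\NN=\{1,2,\dots\}$ and $t_+=\max\{t,0\}$.
Throughout, $a$ and $b$ are positive computable numbers, $\R=[-a,a]\times[-b,b]$, and $c$ is a fixed rational number with $0<c\le\min\{1,a,b\}$.

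\subsection{Computability analysis}

We use the standard notions of \cite{PR89}, as does \cite{BPP25}.

\begin{definition}[Computable numbers and sequences]
A \emph{representation} of $x\in\RN$ is a rational sequence $\{r_n\}$ with $|x-r_n|\le2^{-n}$ for all $n$.
A real sequence $\{x_k\}$ is \emph{computable} if an algorithm produces, on input $(k,n)$, the $n$th term of a representation of $x_k$.
A number is \emph{computable} if the corresponding constant sequence is, and $\RNc$ is the set of these numbers.
Vectors are treated componentwise.
A sequence \emph{converges effectively} if one can compute from $n$ an index beyond which its distance to the limit is at most $2^{-n}$.
\end{definition}

In particular, the limit of an effectively convergent computable sequence is computable.

\begin{definition}[Computable functions]
A function is \emph{Turing computable} if some Turing machine converts representations of arguments into representations of values.
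It is \emph{Banach--Mazur computable} if it sends computable sequences to computable sequences.
It is a \emph{computable continuous function} on a rectangle if it is Banach--Mazur computable and has a computable modulus of uniform continuity there.
On $\RN$ or $\RN^2$, we require this on each interval or rectangle with rational corners.
\end{definition}

Turing computability implies Banach--Mazur computability, so negative results for the latter notion are the stronger ones.
Computable continuous functions include the exponential function and are closed under sums, products, maxima, composition, and fixing an argument at a computable value \cite[Chapter~0]{PR89}.

Let $K\subset\NN$ be the halting set, and let $k_1,k_2,\dots$ be a computable enumeration of $K$ without repetitions.
No algorithm decides membership in $K$.

\begin{lemma}
\label{lem:Jump}
Let $H:[-b,b]\to\RN$ and $\delta>0$.
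Suppose that $|H(y)-H(0)|\ge\delta$ for all $y\in(0,b]$, or for all $y\in[-b,0)$.
Then $H$ is not Banach--Mazur computable.
\end{lemma}

\begin{proof}
By symmetry, assume the first case, and take $\delta$ rational.
Put $y_k=c\,2^{-j}$ if $k=k_j$, and $y_k=0$ if $k\notin K$.
This sequence is computable, because $y_k$ has the representation whose $n$th term is $y_k$ if $k\in\{k_1,\dots,k_n\}$ and $0$ otherwise.
If $H$ were Banach--Mazur computable, then $d_k=|H(y_k)-H(0)|$ would be a computable sequence.
But $d_k\ge\delta$ for $k\in K$ and $d_k=0$ for $k\notin K$, so approximating $d_k$ within $\delta/3$ would decide $K$.
\end{proof}

% ======================================================================
\section{Coordinate-wise optimization}
\label{sec:Problem}

For a continuous $f:\R\to\RN$, let $\M_\R(f)$ be the set of its global minimizers, and let $\M_1(y)$ be the set of minimizers of the section $f(\cdot,y)$ on $[-a,a]$.

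\begin{definition}[Assignment function \cite{BPP25}]
An \emph{assignment function} of $f$ for the first coordinate is a map $G:[-b,b]\to[-a,a]$ with $G(y)\in\M_1(y)$ for all $y$.
These maps form the set $\A_1(f)$.
The set $\A_2(f)$ is defined likewise for the second coordinate.
\end{definition}

Given $G_1\in\A_1(f)$ and $G_2\in\A_2(f)$, the Gauss--Seidel iteration reads
\begin{equation}
\label{equ:GS}
	x^{(k+1)}=G_1\big(y^{(k)}\big),\qquad y^{(k+1)}=G_2\big(x^{(k+1)}\big),\qquad k=0,1,2,\dots
\end{equation}
The results of \cite{BPP25} are motivated by two questions about computable continuous $f$.

\begin{question}
\label{q:Conv}
If \eqref{equ:GS} converges to a global minimizer, must it converge effectively?
\end{question}

\begin{question}
\label{q:Step}
Can the assignment functions always be chosen to be computable?
\end{question}

Both proofs below use the following observation.
If $f$ is convex in each variable, then a local minimizer of $f$ minimizes both sections through it, since local minima of convex functions are global.

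% ======================================================================
\section{Computability of assignment functions}
\label{sec:Assignment}

\subsection{A non-computable minimization step}

The first theorem answers Question~\ref{q:Step} in the negative.

\begin{theorem}[{\cite[Theorem~4.1]{BPP25}}]
\label{thm:One}
Let $a,b\in\RNc$ with $a>1$ and $b>0$.
There is a computable continuous function $f_1:\R\to\RN$ such that:
\begin{enumerate}
\item Each section $f_1(\cdot,y)$ is convex and piecewise linear with exactly three pieces. It is a computable continuous function if $y\in\RNc$.
\item Each section $f_1(x,\cdot)$ is convex and piecewise linear with exactly two pieces. It is a computable continuous function if $x\in\RNc$.
\item Every local minimizer of $f_1$ is global, and $\M_\R(f_1)$ is convex.
\item For $y\ne0$, the section $f_1(\cdot,y)$ has exactly one minimizer.
\item No $G\in\A_1(f_1)$ is Banach--Mazur computable. In particular, none is Turing computable.
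\end{enumerate}
\end{theorem}

\begin{remark}
The printed statement in \cite{BPP25} calls all sections computable.
This must be understood for computable values of the fixed variable, as in Remark~5 there.
Indeed, if every $f_1(\cdot,y)$ were computable, then for rational $x$ the continuous function $f_1(x,\cdot)$ would take values in the countable set $\RNc$.
It would be constant, contrary to (2).
For an arbitrary real value of the fixed variable, our sections can be computed from any representation of that value.
\end{remark}

The next statement also excludes machines whose choice of minimizer depends on the representation of the input.

\begin{corollary}[{cf.\ \cite[Corollary~4.2]{BPP25}}]
\label{cor:One}
For the function $f_1$, no Turing machine converts every representation of every computable $y\in[-b,b]$ into a representation of a point of $\M_1(y)$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:One}]
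With $m(x)=\max\{1,|x|\}$, define the computable continuous function
\begin{equation}
\label{equ:f1}
	f_1(x,y)=xy+(1+2|y|)\,m(x).
\end{equation}
Its sections at computable values are computable continuous as well.

For fixed $y$, the slopes of $f_1(\cdot,y)$ on $x\le-1$, on $|x|\le1$, and on $x\ge1$ are
\begin{equation*}
	y-(1+2|y|)\quad<\quad y\quad<\quad y+(1+2|y|).
\end{equation*}
They increase, which proves (1).
The first is negative and the last is positive, so
\begin{equation}
\label{equ:Min1}
	\M_1(y)=\{1\}\ \text{ if }y<0,\qquad \M_1(0)=[-1,1],\qquad \M_1(y)=\{-1\}\ \text{ if }y>0.
\end{equation}
This proves (4).

For fixed $x$, the slopes of $f_1(x,\cdot)$ on $y\le0$ and on $y\ge0$ are $x-2m(x)<0$ and $x+2m(x)>0$.
This proves (2) and shows that $0$ is the only minimizer of $f_1(x,\cdot)$.
A local minimizer of $f_1$ therefore has $y=0$, and then $|x|\le1$ by \eqref{equ:Min1}.
On the segment $[-1,1]\times\{0\}$ we have $f_1=1$, while $f_1(x,y)\ge f_1(x,0)\ge1$ everywhere.
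So this segment is $\M_\R(f_1)$, and (3) follows.

By \eqref{equ:Min1}, each $G\in\A_1(f_1)$ equals $1$ to the left of $0$ and $-1$ to the right.
One of these values is at distance at least $1$ from $G(0)$, so Lemma~\ref{lem:Jump} gives (5).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:One}]
Suppose such a machine exists, and let $\alpha$ be the number it returns on the zero sequence.
Choose $s\in\{-1,1\}$ with $|\alpha+s|\ge1$.
Run the machine on $s$ times the representation of $y_k$ from the proof of Lemma~\ref{lem:Jump}.
For $k\notin K$ the input is the zero sequence and the result is $\alpha$.
For $k\in K$ the result is $-s$, by \eqref{equ:Min1}.
Approximating the result within $1/3$ decides $K$, which is impossible.
\end{proof}

\subsection{Approximate minimization steps}

Lemma~\ref{lem:Jump} also yields the approximation result of \cite{BPP25}.

\begin{theorem}[{\cite[Theorem~4.3]{BPP25}}]
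\label{thm:Approx}
Let $a,b\in\RNc$ be positive, let $f_1$ be given on $\R$ by \eqref{equ:f1}, and let $G\in\A_1(f_1)$.
If $H:[-b,b]\to\RN$ satisfies $\sup|G-H|<\min\{1,a\}$, then $H$ is not Banach--Mazur computable.
\end{theorem}

\begin{proof}
Put $\mu=\min\{1,a\}$ and $\delta=\mu-\sup|G-H|>0$.
The slopes above show that $G=\mu$ on $[-b,0)$ and $G=-\mu$ on $(0,b]$.
Hence $H\ge\delta$ on the first interval and $H\le-\delta$ on the second.
Lemma~\ref{lem:Jump} applies whatever the sign of $H(0)$.
\end{proof}

% ======================================================================
\section{Reachability of minimizers}
\label{sec:Reach}

The second theorem concerns the limits of assignment functions.

\begin{definition}[Reachability \cite{BPP25}]
A point $(\widehat x,\widehat y)\in\M_\R(f)$ is \emph{reachable along the coordinate $y$} if, for some $G\in\A_1(f)$, at least one of the two one-sided limits of $G$ at $\widehat y$ exists and equals $\widehat x$.
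\end{definition}

\begin{theorem}[{\cite[Theorem~5.1]{BPP25}}]
\label{thm:Two}
Let $a,b\in\RNc$ be positive.
There is a computable continuous function $f_2:\RN^2\to\RN$ such that:
\begin{enumerate}
\item $f_2\in\C^1(\RN^2)$.
\item The section $f_2(\cdot,y)$ is strictly convex for all real $y\ne0$, and it is computable continuous for all $y\in\RNc$.
\item The section $f_2(x,\cdot)$ is strictly convex for all real $x$, and it is computable continuous for all $x\in\RNc$.
\item Every local minimizer of $f_2$ on $\R$ is global, and $\M_\R(f_2)$ is a closed interval on the $x$-axis.
\item No point of $\M_\R(f_2)$ that is reachable along $y$ is computable.
\end{enumerate}
Moreover, a reachable minimizer exists, and so does a computable minimizer.
\end{theorem}

\begin{corollary}
\label{cor:Two}
No computable sequence converges effectively to a minimizer of $f_2$ that is reachable along $y$.
Furthermore, no $G\in\A_1(f_2)$ is Banach--Mazur computable.
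\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:Two}]
Lemma~\ref{lem:g} provides a non-computable $\xi\in(0,c)$ and a convex, computable continuous function $g\in\C^1(\RN)$ with $g\ge0$ and zero set $[-\xi,\xi]$.
Define
\begin{equation*}
	f_2(x,y)=g(x)+y^2\E^{-x}.
\end{equation*}
This function is computable continuous and of class $\C^1$.
For $y\neq0$, the section $f_2(\cdot,y)$ is the sum of a convex and a strictly convex function.
Each $f_2(x,\cdot)$ is an upward parabola with vertex at $0$.
This gives (1)--(3).

A local minimizer minimizes both sections, so it has $y=0$ and then $g(x)=0$.
Since $f_2\ge0$, it is global, and $\M_\R(f_2)=[-\xi,\xi]\times\{0\}$.
This proves (4) and shows that $(0,0)$ is a computable minimizer.

Now let $G\in\A_1(f_2)$, $y\ne0$, and $u=G(y)$.
Comparing $u$ with $\xi\in[-a,a]$ gives
\begin{equation}
\label{equ:Key}
	g(u)+y^2\E^{-u}\ \le\ y^2\E^{-\xi}.
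\end{equation}
Dropping $g(u)\ge0$, we obtain $u\ge\xi$.
A reachable minimizer $(\widehat x,0)$ thus has $\widehat x\ge\xi$.
As a minimizer, it has $\widehat x\le\xi$.
So it is the non-computable point $(\xi,0)$, which proves (5).

Dropping the other term in \eqref{equ:Key}, we obtain $g(u)\le y^2$.
The convex function $g$ is positive and nondecreasing on $(\xi,\infty)$.
For each $\epsilon>0$, we therefore have $\xi\le u<\xi+\epsilon$ as soon as $y^2<g(\xi+\epsilon)$.
Hence $(\xi,0)$ is reached, from both sides and by every $G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Two}]
The first claim follows from (5).
If $G\in\A_1(f_2)$ were Banach--Mazur computable, then $G(0)\in[-\xi,\xi]$ would be computable, so $G(0)<\xi$.
But $G(y)\ge\xi$ for $y\ne0$, which contradicts Lemma~\ref{lem:Jump} with $\delta=\xi-G(0)$.
\end{proof}

\begin{remark}
\label{rem:Iterates}
Corollary~5.2 of \cite{BPP25} is worded for arbitrary sequences on the $x$-axis that converge to a minimizer.
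The constant sequence $(0,0)$ shows that a restriction is needed, such as the one in Corollary~\ref{cor:Two}.
Note also that reachability does not describe the iterates \eqref{equ:GS}.
For $f_2$, here and in \cite{BPP25}, one has $G_2=0$, so the iterates equal $(G_1(0),0)$ from the second sweep on.
Question~\ref{q:Conv} is settled for the iterates themselves in Proposition~\ref{prop:Run}.
\end{remark}

% ======================================================================
\section{Extensions}
\label{sec:Ext}

The proofs of Theorems~\ref{thm:One} and~\ref{thm:Two} also apply to unconstrained minimization on $\RN^2$, because all sections of $f_1$ and $f_2$ tend to $+\infty$ at infinity.
Replacing the exponent $2$ in \eqref{equ:g} by $p+1$ makes $f_2$ a $\C^p$ function, for any $p\in\NN$, with the same proof.
By Corollary~\ref{cor:Two}, both obstructions then occur in one $\C^p$ function.

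The function $g$ also gives a negative answer to Question~\ref{q:Conv} with a jointly convex objective.
The example is an adaptation of Neumann's fixed point iterations without a computable rate of convergence \cite{Neumann15}; see also \cite[Remark~4.10]{KLN19}.

\begin{proposition}
\label{prop:Run}
Let $f_3(x,y)=g(x)+(x-y)^2$ on $\R$, and let $y^{(0)}=c$.
The iterates \eqref{equ:GS} are uniquely determined and form a computable sequence.
They converge to the global minimizer $(\xi,\xi)$, but not effectively.
\end{proposition}

\begin{proof}
Put $\varphi(x)=x+g'(x)/2$.
Since $g'$ is continuous and nondecreasing, $\varphi$ has an increasing, $1$-Lipschitz inverse $P:\RN\to\RN$.
The unique minimizer of $f_3(\cdot,y)$ on $\RN$ is $P(y)$, and that of $f_3(x,\cdot)$ is $x$.
We have $\varphi(\xi)=\xi$ and $\varphi(x)>x$ for $x>\xi$, so $\xi<P(y)<y$ for $y>\xi$.
The constraints are therefore inactive, and $x^{(k)}=y^{(k)}=P^k(c)$ decreases to a fixed point of $P$ in $[\xi,c]$.
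This fixed point must be $\xi$.

The tail bound in the proof of Lemma~\ref{lem:g} shows that $g'$ is Turing computable.
So $P(y)$ can be computed within $2^{-n}$ by searching for a rational $r$ with $|\varphi(r)-y|<2^{-n}$.
As $P$ is $1$-Lipschitz, the errors of successive steps at most add up, and $\{P^k(c)\}$ is computable.
Effective convergence would make $\xi$ computable.
\end{proof}

% ======================================================================
\section{Summary and discussion}
\label{sec:Summary}

Both theorems of \cite{BPP25} come from a convex function of $x$ that is flat on an interval and is tilted when $y\neq0$.
Any tilt, however small, pushes the minimizer to an end of the interval or beyond it.
For $f_1$, the end depends on the sign of $y$, and the resulting jump encodes the halting problem.
For $f_2$, the end itself encodes the halting problem.
To locate the minimizer of the tilted function one never has to solve for it: the signs of the slopes suffice for $f_1$, and the comparison \eqref{equ:Key} suffices for $f_2$.

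% ======================================================================
\appendix
\section{The auxiliary function}

The series below is that of \cite[Appendix~A]{BPP25}.
The properties we need are inherited term by term.

\begin{lemma}
\label{lem:g}
There are a non-computable $\xi\in(0,c)$ and a convex, computable continuous function $g\in\C^1(\RN)$ such that $g\ge0$, and $g(x)=0$ if and only if $|x|\le\xi$.
\end{lemma}

\begin{proof}
Following Specker \cite{Specker49}, let $\xi_n=c\,\big(1-\sum_{j\le n}2^{-k_j}\big)$.
These rationals decrease to $\xi=c\,\big(1-\sum_{k\in K}2^{-k}\big)$, which lies in $(0,c)$ because $\emptyset\ne K\ne\NN$.
If $\xi$ were computable, then for given $k$ we could search for an $n$ with $\xi_n-\xi<c\,2^{-k}$.
No $k_j$ with $j>n$ could equal $k$, so inspecting $k_1,\dots,k_n$ would decide whether $k\in K$.
Thus $\xi\notin\RNc$.

Define
\begin{equation}
\label{equ:g}
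	g(x)=\sum_{n=1}^\infty2^{-n}h_n(x),\qquad h_n(x)=(|x|-\xi_n)_+^2 .
\end{equation}
Each $h_n$ is convex and $\C^1$, with $0\le h_n(x)\le x^2$ and $|h_n'(x)|\le2|x|$.
After $N$ terms, the tails of the series and of its termwise derivative are at most $2^{-N}x^2$ and $2^{1-N}|x|$ in absolute value.
So both series converge locally uniformly, and $g$ is nonnegative, convex, and $\C^1$.
The partial sums are computable uniformly in $N$, so the same bounds make $g$ and $g'$ Turing computable.
The estimate $|g'(x)|\le2|x|$ supplies a computable modulus of continuity on bounded intervals.
Finally, $g(x)=0$ means that $|x|\le\xi_n$ for all $n$, that is, $|x|\le\xi$.
\end{proof}

\end{document}
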